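\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\db}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\weight}{\mathsf{weight}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Largest Composable Notion of Singling-Out Security\\ That Allows Bucketing}
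\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen and Nissim modeled the GDPR's concept of singling out by \emph{security against predicate singling out} (PSO security). They proved that differential privacy implies PSO security and that PSO security does not compose, and they suggested that this failure may be inherent. We determine how much of PSO security can be kept under composition. Throughout, predicates have negligible weight and adversaries are computationally unbounded.

Consider classes of PSO-secure mechanisms that are closed under composition and allow \emph{bucketing}: replacing each of the $n$ rows by one of $n^\alpha$ labels according to a fixed rule, for some $\alpha>0$. We prove that there is a largest such class. It consists of the mechanisms that stay secure when the adversary sees all rows but one. With only $n^{o(1)}$ labels, no largest class exists.

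If the analyst may also recode the rows in response to an earlier release, the largest class is described exactly by differential privacy. A mechanism belongs to it if and only if, for every $c$, it is $n^{-c}$-close on every dataset to an $(O_c(\log n),n^{-c})$-differentially private mechanism. Thus an average-case requirement about i.i.d.\ data forces a worst-case guarantee on the same data.

Two further results need no bucketing. For any fixed nonconstant mechanism, the number of adaptively recoded runs needed to single out at weight $w\to0$ is asymptotic to $\ln(1/w)$ divided by its mutual-information privacy parameter. And a constant number of arbitrary PSO-secure mechanisms, composed non-adaptively, cannot expose a constant fraction of the rows, although two can expose any $o(n)$ of them.
\end{abstract}

\section{Introduction}

Once a data release counts as anonymous, the EU's General Data Protection Regulation (GDPR) stops applying to it. The release may then be copied, sold, and combined with other releases about the same people. A standard for anonymity is therefore of limited use if two releases that meet it can jointly identify someone.

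Recital~26 of the GDPR names \emph{singling out} as a means of identification, and Cohen and Nissim~\cite{CN} turned it into a mathematical test. A dataset $\db$ of $n$ rows is drawn i.i.d.\ from a distribution $D$. An adversary sees a release $M(\db)$ and tries to write down a predicate that has negligible weight under $D$ and matches exactly one row. The mechanism $M$ is \emph{PSO secure} if, whatever $D$ is, every adversary succeeds with negligible probability. Differentially private mechanisms~\cite{DMNS} pass this test, and so does an exact count. Typical $k$-anonymizers fail it.

\paragraph{The composition problem.}
PSO security does not compose. Cohen and Nissim construct secure mechanisms $M_{\mathsf{ext}}$, which extracts a key from the data, and $M_{\mathsf{enc}}$, which encrypts a row under that key. They raise the possibility that such failures are inherent in singling out. They also predict that other formalizations would allow counts and $M_{\mathsf{ext}}$, and that a composable one would have to exclude $M_{\mathsf{enc}}$~\cite[Section~4]{CN}. As a separate weakness, they point to the assumption of i.i.d.\ data.

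A regulator could obtain composition by approving only differentially private mechanisms. That may forbid far more than is necessary. We ask what the \emph{most permissive} composable standard is. There need not be one: a key and a ciphertext might each be acceptable under some composable standard, and then the choice between them would be arbitrary.

Earlier converses for differential privacy start from other premises. Balle, Cherubin and Hayes~\cite{BCH} derive it from robustness to reconstruction, and E.~Cohen et al.~\cite{CKM} express it as a case of Narcissus resiliency. Both give the adversary a prior on two neighboring datasets. The strong PSO security of Kulynych et al.~\cite{KGK} likewise postulates an adversary who knows all rows but one. We derive security against this adversary from a requirement that gives the adversary no rows. Closest in aim, Blanc, Pires and Pitassi~\cite{BPP} show that every privacy measure satisfying four axioms, among them sublinear composition and linear scalability, implies differential privacy for statistical tasks. Their conclusion is that some private algorithm solves the same task from polynomially more samples. Our characterizations use only closure under composing two mechanisms, and they describe the mechanism's own output on its own input. For related axiomatic work see~\cite{CAF} on anonymity regulations and~\cite{BHG} on composition for Pufferfish privacy.

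\subsection{Our contributions}

We study the negligible-weight requirement of~\cite{CN}, which its authors regard as the main one. We make no claims about their optional requirement for high-weight predicates.

\subsubsection{Characterizing composable security}

A \emph{bucket mechanism} replaces each row by a label, according to a rule fixed in advance. Publishing everyone's age band and region is an example. The Predicate Mechanism of~\cite{CN} is the case of two labels. We say that a class \emph{allows bucketing} if, for some $\alpha>0$, it contains all bucket mechanisms with $\lceil n^\alpha\rceil$ labels.

\smallskip\noindent\textbf{Theorem~\ref{thm:parallel}} (informal).
Among the composition-closed classes of PSO-secure mechanisms that allow bucketing, there is a largest. It consists of the mechanisms that are secure, on i.i.d.\ data, against an adversary who sees all the other rows.
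\smallskip

This class contains counts, $M_{\mathsf{ext}}$, and all $(O(\log n),\mathrm{negl}(n))$-differentially private mechanisms. It excludes $M_{\mathsf{enc}}$. So the failure of composition is not inherent, and the predictions of~\cite{CN} hold for this class. The assumption on bucketing is sharp: with $n^{o(1)}$ labels, the arbitrary choice between a key and a ciphertext does arise (Proposition~\ref{prop:sharp}).

In practice, a second release is often designed after seeing the first. We model this by letting the analyst \emph{recode} the rows, that is, choose which function of a row the second mechanism is applied to. Choosing the predicate of a counting query is an example.

\smallskip\noindent\textbf{Theorem~\ref{thm:adaptive}} (informal).
Among the classes of PSO-secure mechanisms that are closed under such adaptive composition and allow bucketing, there is a largest. It consists of the mechanisms that, for every $c$, are $n^{-c}$-close on every dataset to an $(O_c(\log n),n^{-c})$-differentially private mechanism.
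\smallskip

These privacy parameters are weak, as they must be for a class that contains exact counts. They become strong when the mechanism is reused. If such a class permits running $M$ on $k$ attributes of the same people, then $M$ itself is $(\eps,O(\log n)/(k\eps))$-differentially private for every $\eps\le1$ (Theorem~\ref{thm:small}).

\subsubsection{Composition without bucketing}

Fix $n$ and any nonconstant mechanism $M$, and let an adversary run $M$ repeatedly on adaptively recoded rows. We show that singling out at weight $w\to0$ takes
\[(1+o(1))\,\ln(1/w)/\MI(M)\]
runs, where $\MI(M)$ is the mutual-information differential privacy parameter of Cuff and Yu~\cite{CY} (Theorem~\ref{thm:rate}). Any additive privacy budget that bounds singling out in such sessions must therefore charge at least $\MI(M)$ per run.

Finally, we prove a composition theorem for \emph{all} PSO-secure mechanisms. A constant number of them, composed non-adaptively, cannot single out a constant fraction of the rows. This is optimal, since for any $m=o(n)$ two of them can reveal $m$ rows exactly (Theorem~\ref{thm:few}).

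\subsection{Implications for the GDPR}

Cohen and Nissim argue that PSO security is necessary for a technique to count as a general-purpose anonymizer. Suppose a regulator accepts this, wants approvals to survive adaptive composition, and approves coarse fixed bucketing. Then every technique it approves is close to a differentially private one, in the sense above. Instead of bucketing, it is enough that the regulator approves $(\alpha\ln n,0)$-differential privacy (Remark~\ref{rem:rr}). The approved techniques also protect correlated data (Remark~\ref{rem:correlated}), so repairing composition removes the i.i.d.\ assumption as well.

These are necessary conditions. Membership in our classes does not establish legal anonymity. In particular, it does not rule out linkage or inference.

\section{Preliminaries}

\paragraph{Notation.}
A mechanism is a randomized map $M:X^n\to Y$, where $X$ and $Y$ are finite sets of any size. We write $M(y\mid\db)$ for the probability of output $y$. Except in Theorem~\ref{thm:rate}, mechanisms and universes are sequences indexed by $n$, and \emph{negligible} means $n^{-\omega(1)}$. We impose no computational restrictions.

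The dataset $\db$ without row $i$ is $\db_{-i}$. When $i$ is understood, $(\bz,a)$ is the dataset formed by inserting $a$ into $\bz\in X^{n-1}$ at position $i$. A map $\sigma$ on rows acts on datasets row by row. Statistical distance is denoted $\SD$, and $t_+=\max(t,0)$. For a predicate $p:X\to\{0,1\}$, let $\weight_D(p)=\Pr_{a\sim D}[p(a)=1]$. The predicate \emph{isolates} in $\db$ if $p(x_i)=1$ for exactly one $i$.

\begin{definition}[PSO security~\cite{CN}]
Let
\[\Succ_w(M)=\sup_{D,\A}\ \Pr_{\db\sim D^n,\ p\gets\A(M(\db))}\bigl[p\text{ isolates in }\db\text{ and }\weight_D(p)\le w\bigr].\]
The mechanism $M$ is \emph{PSO secure} if $\Succ_w(M)$ is negligible for every negligible $w$.
\end{definition}

The baseline of~\cite{CN} is at most $nw$, so it can be omitted in this regime. Post-processing cannot increase $\Succ_w$. Also, success depends only on the joint law of the output and the \emph{multiset} of rows. We will use the following reformulation, proved in Appendix~\ref{app}.

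\begin{lemma}\label{lem:quant}
Let $f_n(w)\ge0$ be nondecreasing in $w$. Then $f_n(w(n))$ is negligible for every negligible $w$ if and only if for every $c$ there is a $C$ with $f_n(n^{-C})\le n^{-c}$ for all large $n$.
\end{lemma}

\subsection{Preliminaries from differential privacy}

Two datasets are \emph{neighbors} if they differ in one row. A mechanism is \emph{$(\eps,\delta)$-differentially private} (DP) if $\Pr[M(\db)\in S]\le e^\eps\Pr[M(\db')\in S]+\delta$ for all neighbors and all $S$. Equivalently,
\[\sum_y\bigl(M(y\mid\db)-e^\eps M(y\mid\db')\bigr)_+\le\delta\quad\text{for all neighbors }\db,\db'.\]
Both of our private mechanisms come from the next lemma.

\begin{lemma}\label{lem:pad}
Let $L\ge1$ and $0<\gamma\le1/2$. For each dataset $v$, let $T_v:Y\to[0,1]$ have total mass $|T_v|\le1$, and let $R_v$ be a distribution on $Y$. Suppose $T_v\le L\,R_{v'}$ pointwise for all neighbors $v,v'$. Then there is a $(\ln(L/\gamma),\gamma)$-DP mechanism $M'$ such that $\SD(P,M'(v))\le2\gamma+1-|T_v|$ for every $v$ and every distribution $P\ge T_v$.
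\end{lemma}

\begin{proof}
Fix $y_0\in Y$. Let $M'(\cdot\mid v)$ be $(1-2\gamma)T_v+\gamma R_v$, with the remaining mass, which is at least $\gamma$, added to $y_0$. If $y_0\in S$, then $(L/\gamma)\Pr[M'(v')\in S]\ge1$. If $y_0\notin S$, then
\[\Pr[M'(v)\in S]\le T_v(S)+\gamma\le L\,R_{v'}(S)+\gamma\le(L/\gamma)\Pr[M'(v')\in S]+\gamma.\]
Both $P$ and $M'(\cdot\mid v)$ lie above $(1-2\gamma)T_v$, so their distance is at most $1-(1-2\gamma)|T_v|$.
\end{proof}

\section{Composable classes and informed adversaries}

\begin{definition}[Composition]
The \emph{composition} $(M_1,M_2)$ of two mechanisms on the same universe runs both on $\db$, with independent coins.

Now let $M_1$ have universe $Z$ and $M_2$ have universe $X$. An \emph{adaptive composition} of $M_1$ followed by $M_2$ is given by a recoding $\sigma_b:Z\to X$ for each output $b$ of $M_1$. It computes $b\gets M_1(\db)$ and returns $(b,M_2(\sigma_b(\db)))$.

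A class of mechanisms is \emph{composable} if all its members are PSO secure and it is closed under composition. It is \emph{adaptively composable} if it is also closed under adaptive composition.
\end{definition}

Invariance under recoding is also part of the preprocessing axiom of~\cite{BPP}.

\begin{definition}[Bucketing]
For a map $g$ from a universe to a set of $L$ labels, the \emph{bucket mechanism} is $B_g(\db)=(g(x_1),\dots,g(x_n))$. A class \emph{allows bucketing} if, for some constant $\alpha>0$, it contains every bucket mechanism with at most $\lceil n^\alpha\rceil$ labels, on every universe.
\end{definition}

A label from a set of polynomial size has $O(1)$ digits in base $\lceil n^\alpha\rceil$. So a composable class that allows bucketing contains, up to renaming outputs, every bucket mechanism with polynomially many labels.

We compare PSO security with two games in which the adversary knows the other rows. The second is essentially the strong PSO game of~\cite{KGK}.

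\begin{definition}[Informed and strong security]
Let
\begin{align*}
\Inf_w(M)&=\sup_{D,i,\A}\ \Pr_{\db\sim D^n,\ p\gets\A(M(\db),\,\db_{-i})}\bigl[p(x_i)=1\text{ and }\weight_D(p)\le w\bigr],\\
\Str_w(M)&=\sup_{D,i,\bz,\A}\ \Pr_{a\sim D,\ p\gets\A(M(\bz,a))}\bigl[p(a)=1\text{ and }\weight_D(p)\le w\bigr].
\end{align*}
We call $M$ \emph{informed secure} if $\Inf_w(M)$ is negligible for every negligible $w$, and \emph{strongly secure} if the same holds for $\Str_w(M)$.
\end{definition}

A union bound over rows and conditioning on $\db_{-i}$ give
\begin{equation}\label{eq:order}
\Succ_w(M)\le n\,\Inf_w(M)\le n\,\Str_w(M).
\end{equation}

\subsection{Bounding the informed adversary}

We analyze both games with a per-row version of approximate max-information~\cite{DFH}. A \emph{surrogate} for row $i$ is a family of distributions $\nu(\cdot\mid\bz)$ on $Y$, indexed by $\bz\in X^{n-1}$. Its \emph{excess} at level $L$ on $\db$ is
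\[\sum_y\bigl(M(y\mid\db)-L\,\nu(y\mid\db_{-i})\bigr)_+.\]
We call $M$ \emph{$(L,\eta)$-dominated} if for each $i$ some surrogate has excess at most $\eta$ on every $\db$. We call it \emph{$(L,\eta)$-dominated on average} if for each $i$ and $D$ some surrogate has expected excess at most $\eta$ under $D^n$.

\begin{lemma}\label{lem:dom}
Let $0<w\le1$.
\begin{enumerate}
\item If $M$ is $(L,\eta)$-dominated on average, then $\Inf_w(M)\le Lw+\eta$. If it is $(L,\eta)$-dominated, then $\Str_w(M)\le Lw+\eta$.
\item Every $M$ is $(1/w,\Inf_w(M))$-dominated on average and $(1/w,\Str_w(M))$-dominated.
\item If each $M_j$ is $(L_j,\eta_j)$-dominated on average, then $(M_1,M_2)$ is $(L_1L_2,\eta_1+\eta_2)$-dominated on average. The same holds for domination and every adaptive composition.
\item A bucket mechanism with $L$ labels, or any mechanism with $L$ outputs, is $(L,0)$-dominated. A mechanism within distance $\gamma$ of an $(\eps,\delta)$-DP mechanism on every dataset is $(e^\eps,\gamma+\delta)$-dominated.
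\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $y$ is drawn from the surrogate, then $p$ is independent of $x_i$, and the adversary wins with probability at most $w$. Now use $M\le L\nu+(M-L\nu)_+$.

(2) Given $D$ and $i$, let $\nu(y\mid\bz)=\E_{a\sim D}M(y\mid\bz,a)$. By Markov's inequality, the predicate
\[\{a:\ M(y\mid\bz,a)>\nu(y\mid\bz)/w\}\]
has weight at most $w$. The expected excess is at most the probability that this predicate matches the target row. This proves the first assertion. It also shows that for fixed $i$ and $\bz$,
\[\max_D\ \min_\nu\ \E_{a\sim D}\sum_y\bigl(M(y\mid\bz,a)-\nu(y)/w\bigr)_+\le\Str_w(M).\]
The objective is continuous, linear in $D$ and convex in $\nu$, and both range over finite-dimensional simplices. By the minimax theorem, a single $\nu$ works for all $a$.

(3) Use the surrogate $\nu_1(b\mid\bz)\,\nu_2(y\mid\sigma_b(\bz))$. With $\bz=\db_{-i}$, the function
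\[\min\{M_1(b\mid\db),\,L_1\nu_1(b\mid\bz)\}\cdot\min\{M_2(y\mid\sigma_b(\db)),\,L_2\nu_2(y\mid\sigma_b(\bz))\}\]
lies below both the law of the composition and $L_1L_2$ times the surrogate. So the excess is at most one minus its mass. Under domination, the mass is at least $1-\eta_1-\eta_2$. When every $\sigma_b$ is the identity, the mass is at least one minus the sum of the two excesses on $\db$, and we take expectations.

(4) In the first two cases, make the label of row $i$, or the output, uniform. In the last, let the surrogate be the private mechanism run on $(\bz,a_0)$ for a fixed $a_0$, with any outputs outside $Y$ mapped into $Y$.
\end{proof}

Parts 1--3 imply
\begin{equation}\label{eq:compose}
\Inf_w(M_1,M_2)\le w^{1/3}+\Inf_{w^{1/3}}(M_1)+\Inf_{w^{1/3}}(M_2),
\end{equation}
and the same inequality for $\Str$ under adaptive composition. Together with~\eqref{eq:order} and part~4, this gives the easy half of our characterizations.

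\begin{proposition}\label{prop:closed}
The informed-secure mechanisms form a composable class. The strongly secure mechanisms form an adaptively composable class. Both contain all bucket mechanisms with polynomially many labels, and both are closed under post-processing.
\end{proposition}

\section{The largest composable class}

\begin{theorem}\label{thm:parallel}
The following are equivalent for a mechanism $M$.
\begin{enumerate}
\item[(a)] $M$ belongs to some composable class that allows bucketing.
\item[(b)] $(M,B_g)$ is PSO secure for every $g$ with $n^2+1$ labels.
\item[(c)] $M$ is informed secure.
\item[(d)] For every $c$ there is a $C$ such that, for all large $n$, some $(C\ln n,n^{-c})$-DP mechanism $M'$ on $n+K$ rows, with $K\le n^C$, satisfies
\[\E_{\db\sim D^n,\ \bu\sim D^K}\SD\bigl(M(\db),M'(\db,\bu)\bigr)\le n^{-c}\qquad\text{for every }D.\]
\end{enumerate}
In particular, the informed-secure mechanisms form the largest composable class that allows bucketing.
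\end{theorem}

In (d), the mechanism $M'$ does not know $D$, protects all $n+K$ rows, and reproduces the answer of $M$ on the particular dataset $\db$. The theorem rests on two claims.

\begin{claim}\label{clm:table}
For $n\ge2$ and all $w$,
\[\Inf_w(M)\le2en\cdot\max_g\Succ_w(M,B_g)+n^2w,\]
where $g$ ranges over maps $X\to\{0,1,\dots,n^2\}$.
\end{claim}

\begin{claim}\label{clm:reserve}
For all $w$, all $0<\gamma\le1/2$ and all even $K\ge2$, there is a $(\ln(nK/\gamma),\gamma)$-DP mechanism $M'$ on $n+K$ rows whose expected error in (d) is at most $2\gamma+n\,\Inf_w(M)+2ne^{-wK/2}$ for every $D$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
The definitions give (a)$\Rightarrow$(b). Claim~\ref{clm:table}, with the maximizing $g$ for each $n$, gives (b)$\Rightarrow$(c). Proposition~\ref{prop:closed} gives (c)$\Rightarrow$(a).

For (c)$\Rightarrow$(d), use Lemma~\ref{lem:quant} to choose $w=n^{-O(1)}$ with $\Inf_w(M)\le n^{-c-2}$. Apply Claim~\ref{clm:reserve} with $\gamma=n^{-c}/4$ and $K=2\lceil n/w\rceil$.

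For (d)$\Rightarrow$(c), replacing $M(\db)$ by $M'(\db,\bu)$ changes an informed adversary's success by at most $n^{-c}$. For each fixed $\bu$, the mechanism $M'(\cdot,\bu)$ is DP. Lemma~\ref{lem:dom} then gives $\Inf_w(M)\le n^Cw+2n^{-c}$, and $c$ is arbitrary.
\end{proof}

The first claim is a form of differencing attack (cf.~\cite{DDS}). The obstacle is that a row may be arbitrarily long, while its label has only $O(\log n)$ bits. We therefore change the distribution so that the other rows come from a short known list. If the list is itself sampled from $D$, the mechanism cannot notice the change.

\begin{proof}[Proof of Claim~\ref{clm:table}]
Fix $D$, $i$, and an informed adversary $\A$ with success probability $\rho$. Draw a list $\bu\sim D^{n^2}$. Let $D_\bu$ be the distribution that returns a sample from $D$ with probability $1/n$, and otherwise returns $u_j$ for a uniform index $j$. Let $g(a)$ be the least $j$ with $u_j=a$, or $0$ if there is none.

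We attack $(M,B_g)$ under $D_\bu$. Given $(y,b)$, give up if $b_j=0$ for some $j\ne i$. Otherwise recover $\db_{-i}=(u_{b_j})_{j\ne i}$, run $p\gets\A(y,\db_{-i})$, and output
\[p'(a)=p(a)\wedge[g(a)=0].\]
No entry of the list satisfies $p'$, so $\weight_{D_\bu}(p')\le\weight_D(p)$.

Let $E$ be the event that row $i$ is drawn from $D$ and the other rows are drawn from the list with distinct indices. This event is independent of $\bu$, and
\[\Pr[E]\ge\frac1n\Bigl(1-\frac1n\Bigr)^{n-1}\cdot\frac12\ge\frac1{2en}.\]
Conditioned on $E$, and averaging over $\bu$, the dataset has law exactly $D^n$, and $x_i$ is independent of $\bu$. So $\A$ wins with conditional probability $\rho$.

When $\A$ wins, $p'$ isolates unless $x_i$ occurs in $\bu$. A win implies $D(x_i)\le w$. The probability that $D(x_i)\le w$ and $x_i$ occurs in $\bu$ is at most $n^2w$. Our attack thus succeeds with probability at least $(\rho-n^2w)/(2en)$ on average over $\bu$, and hence for some $\bu$.
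\end{proof}

For the second claim, we keep an output if each row can be swapped for either of two reserve rows without making that output less likely. A test in this spirit appears in the plausible deniability framework of~\cite{BSG}. Asking for two substitutes protects the reserve rows as well.

\begin{proof}[Proof of Claim~\ref{clm:reserve}]
For $v=(\db,\bu)$, let $m_{ij}(y)=M(y\mid\db_{-i},u_j)$. Let $s_i(y)$ be the second largest of $m_{i1}(y),\dots,m_{iK}(y)$, counted with multiplicity. Set
\[T_v(y)=\min\{M(y\mid\db),s_1(y),\dots,s_n(y)\},\qquad R_v(y)=\frac1{nK}\sum_{i,j}m_{ij}(y).\]
Let $v'$ be a neighbor of $v$. If it differs in $x_i$, then $m_{i1},\dots,m_{iK}$ are unchanged. If it differs in a reserve row, then for each $y$ one of the two largest values $m_{1j}(y)$ is unchanged. In both cases $T_v\le nK\,R_{v'}$. By Lemma~\ref{lem:pad}, it remains to bound
\[\E\bigl[1-|T_v|\bigr]\le\sum_{i=1}^n\ \Pr_{\db,\bu,\ y\gets M(\db)}\bigl[M(y\mid\db)>s_i(y)\bigr].\]

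Fix $i$. Given $y$ and $\bz=\db_{-i}$, define
\[F(a)=\Pr_{a'\sim D}\bigl[M(y\mid\bz,a')\ge M(y\mid\bz,a)\bigr].\]
The predicate $\{a:F(a)\le w\}$ has weight at most $w$, as is seen by considering its member of least likelihood. An informed adversary can output it, so $\Pr[F(x_i)\le w]\le\Inf_w(M)$.

Suppose instead that $F(x_i)>w$. The reserve rows are independent of $(\db,y)$. Each half of $\bu$ therefore contains a row with $m_{ij}(y)\ge M(y\mid\db)$, except with probability $e^{-wK/2}$. If both halves do, then $s_i(y)\ge M(y\mid\db)$.
\end{proof}

\paragraph{Examples.}
A count and $M_{\mathsf{ext}}$ are post-processings of bucket mechanisms with two labels, so they are informed secure. Since $(M_{\mathsf{ext}},M_{\mathsf{enc}})$ is not PSO secure, $M_{\mathsf{enc}}$ lies in no composable class that allows bucketing.

If $M$ ignores the order of its rows, then $B_g$ in (b) may be replaced by the histogram of the labels. Indeed, listing the labels in random order reproduces the joint law of the output and the multiset of rows. Such an $M$ is therefore informed secure exactly when it is safe to publish next to any one exact table with $n^2+1$ cells.

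\subsection{Polynomially many labels are needed}

\begin{proposition}\label{prop:sharp}
There are two composable classes, each containing all bucket mechanisms with $n^{o(1)}$ labels, that lie in no common composable class.
\end{proposition}

\begin{proof}
We adapt the key-and-ciphertext construction of~\cite{CN,NSS} so that the key survives bucketing. Let $\kappa=\lceil\ln^2n\rceil$ and $X=\{0,1\}^\kappa$. Among the first $n-1$ rows, fix $\kappa$ disjoint blocks of size $s=\lfloor(n-1)/\kappa\rfloor$. If some block has a repeated value, both mechanisms below output $\bot$. Otherwise let $r_j$ be the parity of the permutation that sorts block $j$, and set
\[M_\key(\db)=r,\qquad M_\pad(\db)=r\oplus x_n.\]
On uniform data the pair reveals $x_n$ with overwhelming probability, so it is not PSO secure.

Let $g$ have $L<s$ labels, and let $D$ be arbitrary. Condition on $B_g(\db)$, on the rows outside the blocks, and on the multiset in each block, and suppose no block has a repeat. Each block has two positions with the same label. Exchanging them preserves the conditional law and flips exactly one bit of $r$. So $r$ is conditionally uniform, and so is $r\oplus x_n$.

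Hence attacking $(M_\key,B_g)$ or $(M_\pad,B_g)$ is no easier than attacking $B_g$ together with the bit that reports a repeat. That mechanism is $(2L,0)$-dominated, and so PSO secure. The mechanisms involved are deterministic, and a product of finitely many functions $n^{o(1)}$ is $n^{o(1)}$. So adding either $M_\key$ or $M_\pad$ to these bucket mechanisms generates a composable class.
\end{proof}

\section{Adaptive composition and differential privacy}

Informed security is not preserved by adaptive composition. Let $M_{\mathsf{trig}}$, on the universe $[n]\times\{0,1\}^n$, publish its whole input if row $j$ has first coordinate $j$ for every $j$, and output $\bot$ otherwise. Under any $D^n$ the trigger has probability at most $n^{-n}$, by the AM--GM inequality. So $M_{\mathsf{trig}}$ is informed secure. But an analyst who has seen a distinct label for each row can recode those labels to $1,\dots,n$ and obtain every row. The same idea lets an analyst steer any mechanism to its worst input.

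\subsection{The largest adaptively composable class}

\begin{theorem}\label{thm:adaptive}
The following are equivalent for a mechanism $M$.
\begin{enumerate}
\item[(a)] $M$ belongs to some adaptively composable class that allows bucketing.
\item[(b)] Every adaptive composition of a bucket mechanism with $n^2$ labels followed by $M$ is PSO secure.
\item[(c)] $M$ is strongly secure.
\item[(d)] For every $c$ there is a $C$ such that, for all large $n$, some $(C\ln n,n^{-c})$-DP mechanism $M'$ on $n$ rows satisfies $\SD(M(\db),M'(\db))\le n^{-c}$ for every $\db\in X^n$.
\end{enumerate}
In particular, the mechanisms satisfying (d) form the largest adaptively composable class that allows bucketing.
\end{theorem}

\begin{proof}
The definitions give (a)$\Rightarrow$(b), and Proposition~\ref{prop:closed} gives (c)$\Rightarrow$(a).

(b)$\Rightarrow$(c). Fix $D,i,\bz,\A$ in the strong game, with success probability $\rho$ at weight $w$. Index the entries of $\bz$ by $[n]\setminus\{i\}$. Consider rows $(t,a)\in[n^2]\times X$, where the \emph{tag} $t$ is uniform and $a\sim D$ is independent of it. The bucket mechanism publishes the tags $b=(b_1,\dots,b_n)$, which are distinct with probability at least $1/2$. For distinct tags, use the recoding
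\[\sigma_b(t,a)=\begin{cases}z_j&\text{if }t=b_j\text{ for some }j\ne i,\\ a&\text{otherwise.}\end{cases}\]
Then $M$ runs on $(\bz,a_i)$, where $a_i\sim D$ is the second coordinate of row $i$. Obtain $p$ from $\A$ and output $[t=b_i]\wedge p(a)$. Whenever $\A$ wins, this predicate isolates and has weight at most $w$. So the composition has $\Succ_w\ge\rho/2$. Choosing the best $i$ and $\bz$ for each $n$ shows that $\Str_w(M)$ is negligible for negligible $w$.

(c)$\Rightarrow$(d). Choose $w=n^{-O(1)}$ with $\Str_w(M)\le n^{-c-2}$, and let $\nu_1,\dots,\nu_n$ be the surrogates from Lemma~\ref{lem:dom}(2). Set
\[T_\db(y)=\min\Bigl\{M(y\mid\db),\ \min_i\nu_i(y\mid\db_{-i})/w\Bigr\},\qquad R_\db(y)=\frac1n\sum_i\nu_i(y\mid\db_{-i}).\]
Then $1-|T_\db|\le n\,\Str_w(M)\le n^{-c-1}$. If $\db'$ differs from $\db$ in row $i$, then $\db'_{-i}=\db_{-i}$, so $T_\db\le(n/w)R_{\db'}$. Apply Lemma~\ref{lem:pad} with $\gamma=n^{-c}/4$.

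(d)$\Rightarrow$(c). Parts 1 and 4 of Lemma~\ref{lem:dom} give $\Str_w(M)\le n^Cw+2n^{-c}$.
\end{proof}

\begin{remark}[Correlated data]\label{rem:correlated}
Let $\db$ have any joint distribution, and give the adversary $M(\db)$ and $\db_{-i}$. Measure weight under the conditional law of $x_i$ given $\db_{-i}$. Conditioning on $\db_{-i}$ shows that the adversary matches $x_i$ at weight $w$ with probability at most $\Str_w(M)$. So (a), which mentions only i.i.d.\ data, implies a guarantee for all joint distributions.
\end{remark}

The next two remarks are proved in Appendix~\ref{app}.

\begin{remark}[The parameters in (d)]\label{rem:params}
The constant $C$ must grow with $c$. Moreover, one cannot require $\eps=O(\log n)$ together with negligible $\delta$, even if distance $1/3$ is allowed.
\end{remark}

\begin{remark}[Differential privacy in place of bucketing]\label{rem:rr}
Theorems~\ref{thm:parallel} and~\ref{thm:adaptive} remain true if ``allows bucketing'' is replaced by ``contains all $(\alpha\ln n,0)$-DP mechanisms for some $\alpha>0$.''
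\end{remark}

\subsection{Reuse forces small privacy parameters}

Let $M^{\otimes k}$ be the mechanism on the universe $X^k$ that runs $M$ independently on each of the $k$ columns.

\begin{theorem}\label{thm:small}
Let $k=k(n)$, and suppose $M^{\otimes k}$ belongs to an adaptively composable class that allows bucketing. Then there is a constant $C$ such that, for all large $n$ and all $0<\eps\le1$, the mechanism $M$ is $\bigl(\eps,\frac{C\ln n}{k\eps}\bigr)$-DP.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:adaptive} and Lemma~\ref{lem:quant}, $\Str_w(M^{\otimes k})\le1/2$ for some $w=n^{-O(1)}$ and all large $n$. Let $P_0,P_1$ be the output laws of $M$ on neighbors $(\bz,a_0)$ and $(\bz,a_1)$. Put $\bar P=(P_0+P_1)/2$ and $H=\|\sqrt{P_0}-\sqrt{P_1}\|_2^2$.

In the strong game for $M^{\otimes k}$, let the other rows be $\bz$ in every column. Let the target be $(a_{v_1},\dots,a_{v_k})$ for uniform $v\in\{0,1\}^k$. Given the outputs $y_1,\dots,y_k$, define
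\[\Lambda(v')=\prod_tP_{v'_t}(y_t)/\bar P(y_t).\]
Its mean over uniform $v'$ is $1$, so the predicate $\Lambda>1/w$ has weight at most $w$. Moreover,
\[\frac12\sum_{b\in\{0,1\}}\sum_y\sqrt{P_b(y)\bar P(y)}=1-\frac14\sum_{b\in\{0,1\}}\bigl\|\sqrt{P_b}-\sqrt{\bar P}\bigr\|_2^2\le1-\frac H8.\]
Hence the predicate misses the target with probability at most $w^{-1/2}\,\E[\Lambda(v)^{-1/2}]\le w^{-1/2}e^{-kH/8}$. This must be at least $1/2$, so $H\le4\ln(4/w)/k$.

Wherever $P_0>e^\eps P_1$, we have
\[P_0-e^\eps P_1\le P_0-P_1\le\frac{1+e^{-\eps/2}}{1-e^{-\eps/2}}\bigl(\sqrt{P_0}-\sqrt{P_1}\bigr)^2\le\frac5\eps\bigl(\sqrt{P_0}-\sqrt{P_1}\bigr)^2.\]
Summing over $y$ shows that $M$ is $(\eps,20\ln(4/w)/(k\eps))$-DP.
\end{proof}

The bound $H=O(\log n/k)$ is tight for $k\ge\ln n$. Randomized response with $\eps=\sqrt{\ln n/k}$ has $H=\Theta(\eps^2)$. By advanced composition~\cite{DRV}, $k$ runs of it are $(\eps\sqrt{2k\ln(1/\delta)}+k\eps(e^\eps-1),\delta)$-DP for every $\delta>0$, so they satisfy Theorem~\ref{thm:adaptive}(d).

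\subsection{The exact rate of singling out}

We now drop bucketing. Fix $n$ and a single mechanism $M:X^n\to Y$. In a \emph{session}, the adversary picks a distribution $D$ on a finite universe $Z$, and a hidden dataset $\db\sim D^n$ is drawn. In round $t$ the adversary picks $\sigma_t:Z\to X$, based on the earlier answers, and receives a fresh sample of $M(\sigma_t(\db))$. Let $k_\theta(M,w)$ be the fewest rounds in which an adversary can, with probability at least $\theta$, output an isolating predicate of weight at most $w$.

The mutual-information privacy parameter of Cuff and Yu~\cite{CY} is, in nats,
\[\MI(M)=\max_{i,\bz}\ \max_{\text{laws of }a}\ I\bigl(a;M(\bz,a)\bigr).\]
It is positive unless $M$ is constant, meaning that its output law is the same on all datasets.

\begin{theorem}\label{thm:rate}
For every fixed nonconstant $M$ and every $0<\theta<1$,
\[\lim_{w\to0}\frac{k_\theta(M,w)}{\ln(1/w)}=\frac1{\MI(M)}.\]
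\end{theorem}

Viewing identification as channel coding is standard in fingerprinting; see, e.g.,~\cite{Mou}. We use two classical facts about a finite channel of capacity $C>0$~\cite[Chapters 4 and 5]{Gal}. First, for any fixed error probability, one of $W$ messages can be sent with $(1+o(1))\ln W/C$ uses as $W\to\infty$. Second, there is an output distribution $\nu$ such that the output law of every input has Kullback--Leibler divergence at most $C$ from $\nu$.

\begin{proof}
\emph{Upper bound.} Let $\gamma=(1-\theta)/3$, $K=\lceil n^2/\gamma\rceil$ and $W=\lceil1/w\rceil$. Let $D$ be uniform on $[K]\times[W]$, and call the first coordinate the tag. The tuple $\tau$ of tags has distinct entries with probability at least $1-\gamma$. Assume that it does.

Call two tuples $\tau,\tau'$ of distinct tags \emph{equivalent} if $M(\phi(\tau))$ and $M(\phi(\tau'))$ have the same law for every $\phi:[K]\to X$. There are finitely many tuples and maps, and none of them depends on $w$. By querying each $\phi$ repeatedly and estimating the output laws, the adversary finds a tuple $\tau'$ equivalent to $\tau$ with probability at least $1-\gamma$. The number of rounds this takes is independent of $w$.

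Let $i,\bz$ attain $\MI(M)$. For $a\in X$, let $\phi_a$ send $\tau'_i$ to $a$, send $\tau'_j$ to $z_j$ for $j\ne i$, and send every other tag to a fixed element of $X$. By equivalence, $M(\phi_a(\tau))$ has the law of $M(\bz,a)$. This law varies with $a$, so $\tau'_i$ is the tag of some row, and hence of exactly one. Call that row $(\tau'_i,v)$. The value $v$ is still uniform, since the queries so far depend only on tags.

Take a code $e:[W]\to X^{k}$ for the channel $a\mapsto M(\bz,a)$, with error at most $\gamma$ and $k=(1+o(1))\ln W/\MI(M)$. In the next $k$ rounds, ask
\[\sigma_t(s,v')=\phi_{e(v')_t}(s).\]
For $s\ne\tau'_i$, the value $\phi_a(s)$ does not depend on $a$. So $\sigma_t(\db)=\phi_{e(v)_t}(\tau)$, and the answers are distributed as the channel outputs on $e(v)$. The adversary decodes them to $\hat v$ and outputs the predicate matching only $(\tau'_i,\hat v)$. It has weight at most $w$, and it isolates with probability at least $1-3\gamma=\theta$.

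\emph{Lower bound.} We may assume the adversary is deterministic. Fix $i$. For each $\bz$, choose $\nu(\cdot\mid\bz)$ such that every $M(\cdot\mid\bz,a)$ has divergence at most $\MI(M)$ from it. In a session of $k$ rounds, let
\[S=\sum_{t=1}^k\ln\frac{M(y_t\mid\sigma_t(\db))}{\nu(y_t\mid\sigma_t(\db_{-i}))}.\]
Given $\db$ and the past, each term has mean at most $\MI(M)$. Its variance is at most a constant $V$ depending only on $M$, since $X$ and $Y$ are finite. Chebyshev's inequality for the centered martingale gives
\[\Pr\bigl[S>k\,\MI(M)+k^{2/3}\bigr]\le Vk^{-1/3}.\]

If the answers were drawn from $\nu$, the transcript would be independent of $x_i$. The adversary would then match $x_i$ at weight $w$ with probability at most $w$. The likelihood ratio between the two experiments is $e^S$. Summing over $i$, the adversary succeeds with probability at most
\[n\bigl(w\,e^{k\,\MI(M)+k^{2/3}}+Vk^{-1/3}\bigr).\]
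For any fixed $\beta\in(0,1)$ and $k=\lfloor\beta\ln(1/w)/\MI(M)\rfloor$, this tends to $0$ with $w$. Shorter sessions do no better.
\end{proof}

Suppose an accounting rule charges $\ell$ for each run of $M$. Suppose it promises, for all $k$ and $w$, that $k$ rounds allow success at most $e^{k\ell}nw+\delta$, for a fixed $\delta<1$. Theorem~\ref{thm:rate} with $\theta>\delta$ forces $\ell\ge\MI(M)$.

An exact count has $\MI=\ln2$, and every nonconstant deterministic mechanism has $\MI\ge\ln2$. So deterministic rounding or suppression of a count never lowers the asymptotic rate, unless it makes the output constant. The theorem is a limit for fixed $M$, and the first phase of the attack may be very long.

\section{How badly can composition fail?}

We return to arbitrary PSO-secure mechanisms. The pair $(M_{\mathsf{ext}},M_{\mathsf{enc}})$ exposes one row. Cohen and Nissim also define \emph{fully} singling out, in which every row is isolated by its own predicate of negligible weight~\cite[Definition~3.7]{CN}. The disjunction of those predicates has negligible weight and matches all rows. The next theorem rules this out for non-adaptive compositions of bounded size.

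\begin{theorem}\label{thm:few}
\leavevmode
\begin{enumerate}
\item Let $t$ and $\beta>0$ be constants, let $M_1,\dots,M_t$ be PSO-secure mechanisms on the same universe, and let $w$ be negligible. Give an adversary $(M_1(\db),\dots,M_t(\db))$ for $\db\sim D^n$. Then it outputs a predicate of weight at most $w$ matching at least $\beta n$ rows with only negligible probability, uniformly over $D$ and the adversary.
\item For every $m=o(n)$, there are two PSO-secure mechanisms whose composition, on uniform data, lets an adversary recover and isolate $m$ rows with negligible weight and overwhelming probability.
\end{enumerate}
\end{theorem}

PSO security is a statement about single rows. We first show that it also limits the information in the output about the whole dataset to $O(n\log n)$ bits, in the sense of approximate max-information~\cite{DFH}, however long the rows are.

\begin{lemma}\label{lem:info}
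Fix $M$ and $D$, let $Q(y)=\E_{\db\sim D^n}M(y\mid\db)$, and let $K\ge n^2$ be an integer. Then
\[\Pr_{\db\sim D^n,\ y\gets M(\db)}\bigl[M(y\mid\db)>K^{2n+1}Q(y)\bigr]\le2n\,\Succ_{1/K}(M)+\frac{n+1}K.\]
\end{lemma}

\begin{proof}
Let $\rho$ be the probability on the left. Call a value $a$ \emph{light} if $D(a)<K^{-2}$. Call a dataset \emph{admissible} if no light value occurs in it twice.

Draw $\bu\sim D^K$. We attack $M$ under the distribution that returns $u_j$ for a uniform index $j$. Given $y$, the adversary maximizes $M(y\mid\cdot)$ over the admissible datasets whose light entries all occur in $\bu$. It picks a uniform entry of a maximizer $\db^*$ and outputs the predicate matching only that value. If there is no such dataset, it gives up.

With probability at least $1/2$, the $n$ sampled indices are distinct. Condition on this. Averaging over $\bu$, we have $\db\sim D^n$, and the unused entries $\bu'$ of the list are i.i.d.\ and independent of $(\db,y)$. Consider two bad events.

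The first is that a light row of $\db$ occurs at a second index of $\bu$. This has probability at most $nK\cdot K^{-2}=n/K$.

The second is that some admissible $\db'$, whose light entries all occur in $\bu'$, has $M(y\mid\db')>K^{2n+1}Q(y)$. Fix an admissible $\db'$. Its light entries are distinct, so they all occur in $\bu'$ with probability at most
\[\prod_{j:\ x'_j\text{ light}}K\,D(x'_j)\le K^{2n}\prod_{j=1}^nD(x'_j).\]
Here we used that $K^2D(a)\ge1$ for values that are not light. Given $(\db,y)$, the expected sum of $M(y\mid\db')$ over all qualifying $\db'$ is therefore at most $K^{2n}Q(y)$. By Markov's inequality, the second event has probability at most $1/K$.

Suppose that $M(y\mid\db)>K^{2n+1}Q(y)$ and that neither bad event occurs. Then $\db$ is one of the adversary's candidates, so $M(y\mid\db^*)\ge M(y\mid\db)$. Thus $\db^*$ has a light entry that does not occur in $\bu'$. That entry is a row of $\db$, and it occurs exactly once in $\bu$. The adversary picks it with probability at least $1/n$, and then isolates at weight $1/K$. Hence $\Succ_{1/K}(M)\ge\frac1{2n}\bigl(\rho-\frac{n+1}K\bigr)$.
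\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(1) Fix $c$. By Lemmas~\ref{lem:quant} and~\ref{lem:info}, there is $K=n^C$, independent of $D$, such that for large $n$, except with probability $n^{-c}$,
\[M_j(y_j\mid\db)\le K^{3n}Q_j(y_j)\quad\text{for all }j.\]
Here $Q_j$ is the output law of $M_j$ under $D^n$. On this event, the joint law of $(\db,y_1,\dots,y_t)$ is at most $K^{3nt}$ times the product law $D^n\times Q_1\times\dots\times Q_t$. Under the product law the predicate is independent of $\db$, so the adversary wins with probability at most $2^nw^{\beta n}$. Its true success is thus at most
\[n^{-c}+\bigl(2n^{3Ct}w^\beta\bigr)^n\le2n^{-c}\]
for large $n$.

(2) Assume $m\ge1$. Let $h=\lfloor n/2\rfloor$, $\lambda=\lfloor\log_2(h!)/m\rfloor=\omega(\log n)$ and $X=\{0,1\}^\lambda$. Both mechanisms output $\bot$ unless the first $h$ rows are distinct. Otherwise let $r\in\mathbb{Z}_{h!}$ index the permutation that sorts those rows, and read the last $m$ rows as an integer $s<2^{m\lambda}\le h!$. One mechanism outputs $r$, and the other outputs $r+s\bmod h!$.

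Under any $D^n$, condition on the multiset of the first $h$ rows and on the remaining rows. Each output is then either $\bot$ or uniform. So each mechanism is as secure as one that outputs a single bit. On uniform data all rows are distinct with overwhelming probability, and the two outputs reveal $s$. Each recovered row gives an isolating predicate of weight $2^{-\lambda}$.
\end{proof}

Both restrictions in part~1 are needed. For $t=\omega(1)$, a collection of $t$ bucket mechanisms with $n$ labels reveals a dataset over $[n]^t$ completely. And a bucket mechanism followed adaptively by $M_{\mathsf{trig}}$ exposes every row with constant probability. Rogers et al.~\cite{RRST} observed a similar failure under adaptivity for max-information bounds that hold only for product distributions.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
A negligible $w$ is eventually below each $n^{-C}$, which gives one direction. For the other, suppose the condition fails for some $c$. Choose $n_1<n_2<\cdots$ with $f_{n_j}(n_j^{-j})>n_j^{-c}$. Set $w(n_j)=n_j^{-j}$, and $w(n)=2^{-n}$ elsewhere. Then $w$ is negligible and $f_n(w(n))$ is not.
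\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:params}]
An exact count is strongly secure and takes different values on some pair of neighbors. An $(\eps,\delta)$-DP mechanism within distance $\gamma$ of it satisfies $1-\gamma\le e^\eps\gamma+\delta$. For $\gamma=\delta=n^{-c}$, this forces $\eps\ge c\ln n-o(1)$.

Next let $X=\{0,1\}^n$, and let $M$ output $x_1$ if $x_1=x_2$ and $\bot$ otherwise. With all rows but one fixed, $M$ has at most two possible outputs. So it is $(2,0)$-dominated and strongly secure. Let $M'$ be $(\eps,\delta)$-DP and within distance $1/3$ of $M$ everywhere. Fix any dataset. Some $a\in X$ is output by $M'$ on it with probability at most $2^{-n}$. Replacing the first two rows by $a$ raises this probability to at least $2/3$. Hence $2/3\le e^{2\eps}2^{-n}+(1+e^\eps)\delta$, which fails for $\eps=O(\log n)$ and negligible $\delta$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rr}]
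By Lemma~\ref{lem:dom}, both classes in Proposition~\ref{prop:closed} contain all $(\alpha\ln n,0)$-DP mechanisms. It remains to prove (a)$\Rightarrow$(c) in each theorem.

Write a label from a set of size $n^2+1$ as $O(1)$ digits in base $L=\lceil n^{\alpha/2}\rceil$. To release one digit of every row, add independent noise modulo $L$, where $0$ is $n^\alpha$ times as likely as each other value. This is $(\alpha\ln n,0)$-DP, and each noise value is nonzero with probability at most $n^{-\alpha/2}$.

Release each digit $r=\lceil8/\alpha\rceil$ times. This is a composition of $O(1)$ members of the class. For a given row and digit, at least half of the noise values are nonzero with probability at most $2^rn^{-\alpha r/4}=O(n^{-2})$. So majority vote recovers all labels on an event of probability $1-o(1)$, which is independent of the data and of the coins of $M$. The attacks in Claim~\ref{clm:table} and Theorem~\ref{thm:adaptive}, run on the recovered labels, lose only a factor $1-o(1)$.
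\end{proof}

\end{document}
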